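# Solving smoothed chance-constrained 0-1 problems with few rows to optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an exact algorithm, with polynomial expected running time, for chance-constrained 0-1 programs with arbitrarily dependent coefficients. The number of rows and the tolerance are fixed. Profits and nominal weights are bounded numbers perturbed by gaussian noise of fixed variance. The uncertain coefficients may have any joint distribution with bounded fourth moments, and the probabilistic constraint may be joint. The capacities must carry an independent gaussian uncertainty whose standard deviation is a fixed multiple of the number $n$ of variables. This order of magnitude cannot be lowered to $n^{1-\varrho}$, for any $\varrho>0$, unless NP = RP. Certain capacities are allowed when the constraints are separate and the uncertain terms are independent and bounded, with densities of bounded variation. Time is counted in operations on real numbers and in evaluations of expectations.

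*keywords:* chance-constrained programming, integer linear programming, smoothed analysis

## 1 Introduction

A chance-constrained program [6] asks for the best decision whose probability of being infeasible is below a given tolerance. With 0-1 variables and general distributions, the available exact methods are enumerative. For a finite list of scenarios one can use integer programming reformulations (see e.g. [19]). Klopfenstein [17] described the feasible set, for any distribution, by exponentially many inequalities built on a *basic scenario*. His branch-and-cut algorithm solves random multi-dimensional knapsack instances with 200 items in seconds or minutes, provided that this scenario is well chosen. No bound on the running time is proved. These experiments raise the question studied here: do suitable scenarios make typical chance-constrained problems solvable to optimality in polynomial time?

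For broad classes of distributions, the known polynomial algorithms are approximation schemes. They assume independent coefficients, and they relax the capacity or the tolerance [7, 18]. Exact algorithms for typical instances are well understood for deterministic *linear* programs with few rows. This line starts with [13, 11], and it now covers branch-and-bound [8], gaussian and log-concave data [4, 5], and expected running times [2]. Random two-stage packing programs are analysed in [9]. In the smoothed model of [24], a linear 0-1 problem is tractable exactly when it has a randomized pseudo-polynomial algorithm [3, 23]. Smoothed bounds are also known for quasi-concave objectives of low rank [16, 21], such as those arising from independent gaussian coefficients. These results do not reach a general chance constraint, which is neither convex nor of low rank and leads to strongly NP-hard problems even with one row.

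We answer the question positively, under the assumptions of Section 2. To our knowledge, this is the first polynomial bound for the exact solution of chance-constrained 0-1 programs with arbitrarily dependent coefficients. The main idea is to let the scenario vary with the solution. Once a bounded number of parameters has been guessed, the scenario varies so slowly that reduced-cost fixing determines the scenario and the solution together.

Several ingredients are borrowed. The scenario is the classical gradient of a quantile [14]. Guessing a few linear forms is standard for dense problems [1, 12], and our regularity condition is of Dobrushin type [10]. Repairing a rounding error with items of small reduced cost, and counting solutions by reduced costs, come from [13, 11, 8]. The growth argument for subset sums follows [20].

Section 2 states the results. Local scenarios are constructed in Section 3, and the points that cannot be improved for such a scenario are studied in Section 4. Section 5 gives the algorithm. Section 6 proves the hardness results.

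## 2 Notations and preliminaries

### 2.1 Main framework

Let $I=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$. The constraint matrix is $A=a+\xi$, where $a$ is a known nominal matrix and $\xi$ is a random matrix. The capacity vector is $b+\gamma n\zeta$, where $\gamma\ge0$ and $\zeta$ is a standard gaussian vector of $\mathbb R^m$ independent of $\xi$. For $\varepsilon\in(0,1)$, the feasible set is one of:

$$X=\{x\in\{0,1\}^n\mid \mathbb P(Ax\le b+\gamma n\zeta)\ge1-\varepsilon\}\qquad\text{(joint constraint)},$$

$$X=\{x\in\{0,1\}^n\mid \forall j\in J,\ \mathbb P(A_jx\le b_j+\gamma n\zeta_j)\ge1-\varepsilon\}\qquad\text{(separate constraints)}.$$

Problem CCILP is $\max\{cx\mid x\in X\}$. We use two models of uncertainty.

- **(Dep)** $\gamma>0$, and $\mathbb E\,\xi_{ji}^4\le1$ for all $j,i$. The joint distribution of $\xi$ is otherwise arbitrary. Constraints are joint or separate.
- **(Ind)** $\gamma=0$ and constraints are separate. Within each row the $\xi_{ji}$ are independent. They have mean zero, lie in $[-\psi,\psi]$, and have densities of total variation at most $\psi$ on $\mathbb R$.

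When capacities are of order $n$, (Dep) says that they are known up to a fixed relative error, which may be as small as we like.

The *data* $(c,a)$ are drawn once, and are then given to the algorithm. Their entries are independent, and follow one of two models.

- **(G)** Each entry is an arbitrary number of $[-1,1]$ plus a variable $\mathcal N(0,\sigma^2)$, with $\sigma>0$.
- **(U)** Each vector $(c_i,a_{1i},\dots,a_{mi})$ is uniform on a fixed box contained in $[\underline u,\overline u]^{m+1}$, with $\underline u>0$.

The distribution of $\xi$ is chosen before the data are drawn, whereas $b$ may depend on the data. The symbols $\mathbb P,\mathbb E$ refer to $(\xi,\zeta)$, and $\Pr,\mathrm{Ex}$ refer to the data.

The parameters $m,\varepsilon,\gamma,\psi,\sigma$ and the box are fixed, and all constants, including degrees of polynomials, may depend on them. We assume that $n$ is large, since bounded $n$ is handled by enumeration. We write $|x-y|$ for the Hamming distance, $\|\cdot\|$ for the maximum norm, $|\cdot|_2$ for the euclidean norm, and $\mathbf 1$ for the all-ones vector.

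**Cost model:** Operations on real numbers have unit cost, including evaluations of the standard normal distribution function $\Phi$ and of its density. An eigendecomposition has polynomial cost. Evaluating an expectation over $\xi$, and in particular testing whether $x\in X$, counts as one operation. When $\xi$ is given by a list of scenarios, such an evaluation is a finite sum, and the running time is only multiplied by the length of the list and by a polynomial in $n$.

### 2.2 Main results

We say that CCILP is *solved in expected polynomial time* if an algorithm always returns an optimal solution, or reports that $X$ is empty, and if its expected running time is $n^{O(1)}$.

**Theorem 1** *Under (Dep) and (G), CCILP is solved in expected polynomial time, for every $b$.*

**Theorem 2** *Under (Ind), CCILP is solved in expected polynomial time in each of the following cases:*

*(i) the data follow (G), and $b$ is arbitrary;*

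*(ii) the data follow (U), and $\beta n\le b_j\le(1-\beta)\sum_i a_{ji}$ for all $j$, with $\beta>0$ fixed.*

Case (ii) contains the knapsack test problems of [17, Section 6.1], with data drawn uniformly from their intervals. The next result shows that the exponent of $n$ in the capacity uncertainty of Theorem 1 is best possible.

**Theorem 3** *Fix $\varrho>0$, a rational $\varepsilon\in(0,1)$, and any sequence $0\le\gamma_n\le n^{-\varrho}$. Consider CCILP with $m=1$, $\gamma=\gamma_n$, standard gaussian data, and $\xi$ given by a list of scenarios in $\{-1,0,1\}^n$. Suppose that a polynomial-time Turing machine, with access to the digits of the data, finds an optimal solution with probability at least $1/2$ for every list and every $b$. Then NP = RP.*

## 3 Describing $X$ with local scenarios

### 3.1 Definitions

A basic scenario of [17] gives an inequality satisfied by all of $X$. We need a guarantee in the other direction, near one point.

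**Definition 1** *Let $x\in X$ and $\theta\in\mathbb R^{m\times n}$. We call $a+\theta$ a local scenario at $x$, with constant $L$, if every $y\in\{0,1\}^n$ such that*

$$(a+\theta)(y-x)\le-\frac{L|y-x|^2}{n}\mathbf 1$$

*belongs to $X$.*

This property is preserved when $L$ increases. It is also preserved, with constant $L+1$, when each entry of $\theta$ changes by at most $1/n$.

**Definition 2** *A map $\theta:\{0,1\}^n\to[-r,r]^{m\times n}$, with columns $\theta_i$, is $(r,L,\eta)$-regular if it comes with a matrix $R\in[0,L/n]^{n\times n}$ such that, for all $i,x,y$:*

$$\|\theta_i(x)-\theta_i(y)\|\le\sum_{l}R_{il}|x_l-y_l|,\qquad \sum_lR_{il}\le\eta .$$

### 3.2 Dependent coefficients

**Lemma 1** *Under (Dep), there are constants $r,L$ with the following property. For each fixed $\eta>0$, one can construct a family of $n^{O(1)}$ $(r,L,\eta)$-regular maps, independent of $a,b,c$, such that for every $x\in X$ some map $\theta$ of the family makes $a+\theta(x)$ a local scenario at $x$ with constant $L$.*

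It matters below that $r$ and $L$ do not depend on $\eta$.

**Proof:** It suffices to treat a joint constraint. For separate constraints, apply the result to each row with $\eta/m$, stack the maps, and add the matrices $R$.

Let $h(\tau)=\prod_j\Phi(\tau_j/\gamma)$. Its partial derivatives, denoted $h_j,h_{jj'},\dots$, are bounded. With $F(\tau,y)=\mathbb E\,h(\tau-\xi y/n)$, we have $y\in X$ if and only if $F((b-ay)/n,y)\ge1-\varepsilon$.

By Minkowski's inequality, $\mathbb E(\xi_js)^2\le(\sum_i|s_i|)^2$ for each row $\xi_j$ and each $s\in\mathbb R^n$. Hence $\mathbb P(\|\xi y\|>tn)\le m/t^2$. So there is a constant $t_0$ such that, for all $y$, we have $F(t_0\mathbf 1,y)>1-\varepsilon$, and $F(\tau,y)<1-\varepsilon$ whenever $\min_j\tau_j\le-t_0$.

*A local scenario.* Let $x\in X$. By continuity there is $\tau\le(b-ax)/n$ with $F(\tau,x)=1-\varepsilon$. Then $|\min_j\tau_j|\le t_0$. Define a number and a row vector:

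$$\kappa=\mathbb E\sum_jh_j(\tau-\xi x/n),\qquad \vartheta=\frac1\kappa\,\mathbb E\sum_jh_j(\tau-\xi x/n)\,\xi_j .$$

Since $\|\xi x\|\le\sqrt{2m}\,n$ with probability at least $1/2$, $\kappa$ lies between two positive constants $\kappa_0,\kappa_1$. Hence $\|\vartheta\|\le r$ for a constant $r$.

Let $k=|y-x|$. Taylor's formula gives:

$$F(\tau+s\mathbf 1,y)\ge1-\varepsilon+\kappa\big(s-\vartheta(y-x)/n\big)-O(s^2+k^2/n^2).$$

Take $s=\vartheta(y-x)/n+L_1k^2/n^2$. If $k\le n/L_1$, then $|s|\le(r+1)k/n$, so the right-hand side is at least $1-\varepsilon$ for a large enough constant $L_1$. If $k>n/L_1$, then $\vartheta(y-x)/n+L_2k^2/n^2\ge2t_0$ for a large constant $L_2\ge L_1$. By monotonicity, in both cases:

$$F\Big(\tau+\big[\vartheta(y-x)/n+L_2k^2/n^2\big]\mathbf 1,\ y\Big)\ge1-\varepsilon .$$

Since $(b-ay)/n\ge\tau-a(y-x)/n$, adding $\vartheta$ to every row of $a$ gives a local scenario at $x$ with constant $L_2$.

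*Regular maps.* Let $\Sigma=\mathbb E\,\xi^{\mathsf T}\xi$. Its diagonal entries are at most $m$, so its trace is at most $mn$. Let $\Pi$ be the orthogonal projection onto its $p$ leading eigenvectors, where $p$ is a constant, and let $\tilde\xi=\xi-\xi\Pi$. The remaining eigenvalues are at most $mn/p$. Therefore, with $e_l$ the $l$-th unit vector:

$$\mathbb E|\tilde\xi s|_2^2\le mn^2/p\quad(s\in[-1,1]^n),\qquad \mathbb E|\tilde\xi e_l|_2^2\le m. \tag{1}$$

For parameters $\tau\in\mathbb R^m$, $\kappa\in[\kappa_0,\kappa_1]$ and $u$ in the range of $\Pi$, define on $[0,1]^n$:

$$f_i(y)=\frac1\kappa\,\mathbb E\sum_jh_j(\tau-\xi u/n-\tilde\xi y/n)\,\xi_{ji}.$$

Its derivatives are

$$\partial_lf_i(y)=-\frac1{\kappa n}\,\mathbb E\sum_{j,j'}h_{jj'}(\tau-\xi u/n-\tilde\xi y/n)\,\xi_{ji}\,\tilde\xi_{j'l}.$$

In the following estimates the constants do not depend on $p$. By the Cauchy–Schwarz inequality and (1), we have $\partial_lf_i=O(1/n)$, and $\sum_ls_l\partial_lf_i(0)=O(p^{-1/2})$ for every sign vector $s$. Thus $\sum_l|\partial_lf_i(0)|=O(p^{-1/2})$.

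Next, let $Y=\min\{1,|\tilde\xi y|_2/n\}$, so that $\mathbb EY^4\le m/p$. Between $0$ and $y$, the factor $h_{jj'}$ changes by $O(Y)$. Hölder's inequality with exponents $4,4,2$ gives

$$|\partial_lf_i(y)-\partial_lf_i(0)|=O(p^{-1/4}/n).$$

Hence $|\partial_lf_i|\le R_{il}$ on $[0,1]^n$, for a matrix $R_{il}=|\partial_lf_i(0)|+O(p^{-1/4}/n)$ with entries $O(1/n)$ and row sums $O(p^{-1/4})$. Choose $p$ so that these sums are at most $\eta$. Let $\theta_{ji}(y)$ be $f_i(y)$ truncated to $[-r,r]$, for every $j$. This map is regular.

*A finite family.* With the parameters $\tau,\kappa$ attached to $x$, and with $u=\Pi x$, we have $f(x)=\vartheta$. Replacing by $n^2$ each $\tau_j$ larger than $n^2$ changes $f_i(x)$ by $O(n^{-2})$, by Cauchy–Schwarz and the tail bound on $\xi x$. Moreover $f_i(x)$ is $O(1)$-Lipschitz in $(\tau,\kappa,u)$. It is thus enough to take the parameters in a grid of mesh $n^{-2}$, with $\tau\in[-t_0,n^2]^m$ and $|u|_2\le\sqrt n+1$. This grid has dimension $m+1+p$. □

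### 3.3 Independent coefficients

**Lemma 2** *Assume (Ind), and fix $\alpha>0$. There are a constant $L$ and a family of $n^{O(1)}$ matrices $\theta$, with entries $O(n^{-1/2})$ and independent of $a,b,c$, such that every $x\in X$ with at least $\alpha n$ ones has a local scenario $a+\theta$ with constant $L$.*

**Proof:** We treat one row and drop its index. Let $F_y$ be the distribution function of $\xi y$.

The characteristic function of $\xi_i$ has modulus at most $\psi/|u|$ at $u$, hence at most $1/2$ for $|u|\ge2\psi$. By Cramér's inequality [22, Chapter I], the modulus is then at most $1-3u^2/(128\psi^2)$ for $|u|<2\psi$. So it is at most $(1+\chi u^2)^{-1/2}$ everywhere, for a constant $\chi>0$. If $y$ has at least $\alpha n/2$ ones, Fourier inversion gives

$$\sup|F_y^{(q)}|=O(n^{-q/2}),\qquad 1\le q\le4. \tag{2}$$

If $y'$ is obtained from such a point $y$ by adding item $i$, then $F_{y'}(t)=\mathbb EF_y(t-\xi_i)$. Therefore:

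$$F_{y'}=F_y+\tfrac12\mathbb E\xi_i^2\,F_y''+O(n^{-3/2}),\qquad F'_{y'}=F'_y+O(n^{-3/2}),\qquad F''_{y'}=F''_y+O(n^{-2}). \tag{3}$$

Take $t\le b-ax$ with $F_x(t)=1-\varepsilon$. The densities are bounded, so the variances are bounded below. By the Berry–Esseen theorem, $F_x(t+s\sqrt n)-F_x(t)\ge\chi's-O(n^{-1/2})$ for $s\in[0,1]$, where $\chi'>0$ is a constant. By (2), the same difference is at most $s\sqrt nF_x'(t)+O(s^2)$. Taking for $s$ a small constant shows that $F'_x(t)=\Omega(n^{-1/2})$.

Set $\theta_i=\nu\,\mathbb E\xi_i^2$, where $\nu=-F_x''(t)/(2F_x'(t))=O(n^{-1/2})$. Let $k=|y-x|\le\alpha n/2$. Applying (3) along a shortest path from $x$ to $y$, and then (2), we get:

$$F_y(t+s)=1-\varepsilon+F_x'(t)\big(s-\theta(y-x)\big)+O\big(kn^{-3/2}+k^2n^{-2}+s^2/n\big).$$

Take $s=\theta(y-x)+L_1(k/n+k^2n^{-3/2})$. If $k\le n/L_1$ and $n\ge L_1^2$, then $s=O(k/\sqrt n)$ with a constant independent of $L_1$. So $F_y(t+s)\ge1-\varepsilon$ for a large enough constant $L_1\ge2/\alpha$. If $k>n/L_1$, we use instead the obvious bound $F_y(t+\psi k)\ge F_x(t)$.

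In both cases $F_y(t+\theta(y-x)+Lk^2/n)\ge1-\varepsilon$ for a constant $L$. Hence $a+\theta$ is a local scenario. Rounding $\nu$ to a multiple of $n^{-2}$ gives the family. □

## 4 On efficient points

### 4.1 Setting

In this section we fix one $(r,L,\eta)$-regular map $\theta$, independent of the data, with $L\ge1$. Let $d=m+1$, and define the following vectors of $\mathbb R^d$:

$$V_i=(c_i,-a_{1i},\dots,-a_{mi}),\qquad U_i(x)=V_i-(0,\theta_i(x)),\qquad z_i(x)=(1-2x_i)U_i(x).$$

Thus $z_i(x)$ lists the profit and the capacities gained by flipping $x_i$, in the scenario $a+\theta(x)$.

**Definition 3** *A point $x\in\{0,1\}^n$ is efficient if no non-empty $S\subseteq I$ satisfies $\sum_{i\in S}z_i(x)\ge(L|S|^2/n)\mathbf 1$. It is $\alpha$-balanced if $\alpha n\le\sum_ix_i\le(1-\alpha)n$.*

If $x$ is optimal and $a+\theta(x)$ is a local scenario at $x$ with constant $L$, then $x$ is efficient. Otherwise, flipping $S$ would give a better point of $X$.

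Let $\Lambda=\{\lambda\in\mathbb R^d\mid\lambda\ge0,\ \lambda\mathbf 1=1\}$. We fix $\alpha>0$, and use only the following properties of the data, for some constant $\varphi\ge1$.

- **(H1)** The entries of the $V_i$ are independent. Each has density at most $\varphi$, and exceeds $t$ in absolute value with probability at most $\varphi e^{-t^2/\varphi}$.
- **(H2)** Each $\lambda\in\Lambda$ has one of two types.
  - *Type (a):* there is $v$, with $\lambda v=0$ and $\|v\|\le\varphi$, such that every $V_i$ has density at least $1/\varphi$ on $v+[-2r,2r]^d$.
  - *Type (b):* either $\Pr(\lambda V_i\le2r)\le\alpha/4$ for all $i$, or $\Pr(\lambda V_i\ge-2r)\le\alpha/4$ for all $i$.

Model (G) satisfies these properties for any $r$ and $\alpha$, with $v=0$ and with $\varphi$ depending only on $m,r,\sigma$.

Model (U) satisfies them when $r$ is small enough in terms of $\alpha$. Indeed, shrink the box supporting $V_i$ by $2r$ on every side. If the hyperplane $\lambda^\perp$ meets the shrunken box, then $\lambda$ has type (a). Otherwise $\lambda z$ has a constant sign on that box, and has absolute value above $2r$ on the box shrunken by $4r$. This gives type (b).

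We set:

$$K_1=24e^5d\varphi,\qquad \eta=e^{-K_1L/3},\qquad\delta=\frac1{64L}. \tag{4}$$

Two large constants, first $K_2$ and then $K_3$, are chosen below. The $O(\cdot)$ constants of this section do not depend on them.

### 4.2 Fixing variables

For $w>0$ we write $k=\delta nw$. We say that $x$ is *$(\lambda,w)$-stable* if

$$\sum_i\big(\lambda z_i(x)-w\big)^+\le kw .$$

This is an approximate complementary slackness condition. It remains true when $w$ increases. For $C\subseteq I$, let $\rho(C)=\max_{i\in I}\sum_{l\in C}R_{il}$, and note that $\rho(C)\le L|C|/n$.

> **Fixing procedure for $(\lambda,w)$**
>
> **Step 0:** Set $C=I$ and $\hat x=0$.
>
> **Step 1:** Let $i$ be the smallest index of $C$ with $|\lambda U_i(\hat x)|>3w+\rho(C)$. If there is none, STOP.
>
> **Step 2:** If $\lambda U_i(\hat x)>0$, set $\hat x_i=1$. Remove $i$ from $C$ and go to Step 1.

We call the final set $C$ the *core*, and the final point $\hat x$ the *centre*.

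**Lemma 3** *(i) Let $x$ be $(\lambda,w)$-stable. For $i\notin C$ we have $|\lambda z_i(x)|>2w$, and $\lambda z_i(x)>0$ if and only if $x_i\ne\hat x_i$. At most $k$ indices outside $C$ have $x_i\neq\hat x_i$, and $\|U_i(x)-U_i(\hat x)\|\le\rho(C)+w$ for all $i$.*

*(ii) For all $i$, $\lambda z_i(\hat x)\le3w+\rho(C)$.*

**Proof:** (i) We prove the statement for the current pair $(C,\hat x)$, by induction. Assume the claims on $\lambda z_i(x)$ for $i\notin C$. Each disagreement outside $C$ contributes more than $w$ to the stability sum, so there are at most $k$ of them. By regularity, $\|U_i(x)-U_i(\hat x)\|\le\rho(C)+Lk/n\le\rho(C)+w$. For the next index removed, $\lambda U_i(x)$ therefore has the sign of $\lambda U_i(\hat x)$ and absolute value above $2w$. So the claims extend to this index.

(ii) For $i\in C$ this is the stopping rule. Otherwise, let $(C',\hat x')$ be the current pair when $i$ was selected. The points $\hat x$ and $\hat x'$ differ only on $C'$. So $\lambda U_i(\hat x)$ has the sign of $\lambda U_i(\hat x')$, and $\lambda z_i(\hat x)<0$. □

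The centre depends on all the data. The next lemma shows that the core is nevertheless small.

**Lemma 4** *For all $\lambda\in\Lambda$ and $w>0$: $\ \mathrm{Ex}\,e^{5|C|}\le2n\,e^{K_1nw}$.*

**Proof:** Fix $S\subseteq I$, and modify the procedure so that it never selects an index of $S$. The resulting centre $\hat x^S$ depends only on $(V_i)_{i\notin S}$. If the original procedure ends with $C=S$, the two runs coincide, and $|\lambda U_i(\hat x^S)|\le3w+\rho(S)$ for all $i\in S$. Since some $\lambda_j\ge1/d$, the variable $\lambda V_i$ has density at most $d\varphi$. Hence:

$$\Pr(C=S)\le\big(2d\varphi\,(3w+\rho(S))\big)^{|S|}.$$

Let $K=K_1/3$, so that $2d\varphi e^5=K/4$. By convexity and (4), for every $i$:

$$\frac1n\sum_le^{KnR_{il}}\le1+\frac{e^{KL}}{L}\sum_lR_{il}\le2 .$$

We bound the maximum defining $\rho$ by a sum over $i$, replace sets by ordered tuples, and use $t^q/q!\le(Kn)^{-q}e^{Knt}$:

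$$\sum_{|S|=q}(3w+\rho(S))^q\le\sum_i\sum_{l_1,\dots,l_q}\frac{(3w+R_{il_1}+\dots+R_{il_q})^q}{q!}\le n\,e^{3Knw}\Big(\frac2K\Big)^q .$$

Multiply by $(K/4)^q$ and sum over $q\ge0$. □

### 4.3 Repairing rounding errors

Let $K_3(\log n)/n\le w\le n^{-1/4}$, and let $\lambda$ have type (a), with associated point $v$. We write $\pi(z)=z-(\lambda z)\mathbf 1\in\lambda^\perp$ and $r_0=r/6$. Fix a cubic lattice of mesh $1/n$ in $\lambda^\perp$, and let $B$ be the set of its points of euclidean norm at most $r_0$. Fix also an $r_0/4$-net, of constant size, of the sphere of radius $r_0$ in $\lambda^\perp$.

Given $y\in\{0,1\}^n$, call item $i$ *cheap* if

$$-2K_2w\le\lambda z_i(y)\le-K_2w\qquad\text{and}\qquad|\pi(U_i(y))-v|_2\le3r_0 .$$

Match the cheap items having $y_i=0$ with those having $y_i=1$, in the order of the indices, to form disjoint *pairs*. The *vector* of a pair $\{i,i'\}$ is $\pi(z_i(y)+z_{i'}(y))$, rounded to the lattice.

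Now scan the pairs, starting from $W=\{0\}$ and stopping if $W=B$. A pair with vector $g$ is *accepted* if $W+g$ contains at least $\chi_0\min\{|W|,|B\setminus W|\}$ points of $B\setminus W$. These points are then added to $W$. The constant $\chi_0>0$ is specified in the next proof.

Each acceptance multiplies $|W|$ by at least $1+\chi_0$, or multiplies $|B\setminus W|$ by at most $1-\chi_0$. Since $|B|=O(n^m)$, at most $\ell=O(\log n)$ pairs are accepted. Every point of $W$ is a sum of vectors of distinct accepted pairs.

We say that $y$ is *repairable* if the scan ends with $W=B$, and if each point of the net is within distance $r_0/4$ of the vectors of at least $4k$ pairs. This can be tested in polynomial time. When $\lambda$ does not have type (a), no point is called repairable.

**Lemma 5** *Let $K_2$ and $K_3$ be large enough. For $\lambda\in\Lambda$ and $w$ in the above range, the following event has probability $O(n)\,e^{-4K_1nw}$: we have $|C|\le K_1nw$, and the centre is $\alpha/2$-balanced but not repairable.*

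**Proof:** Let $w'=(3+LK_1)w$, and let $E_y$ be the event that $\lambda z_i(y)\le w'$ for all $i$. By Lemma 3(ii), the event of the statement implies that $E_y$ holds for some $\alpha/2$-balanced point $y$ which is not repairable.

Suppose first that $\lambda$ has type (b). Since $w'\le r$, such a point requires $\alpha n/2$ items with $\lambda V_i\le2r$, and $\alpha n/2$ items with $\lambda V_i\ge-2r$. By Chernoff's bound, this has probability at most $e^{-\alpha n/12}\le e^{-4K_1nw}$.

Suppose now that $\lambda$ has type (a). If $E_y$ holds, then $y$ is $(\lambda,w')$-stable. By Lemma 3(i), it agrees with the centre for $(\lambda,w')$ outside the corresponding core. Lemma 4 therefore gives

$$\sum_y\Pr(E_y)\le2n\,e^{K_1nw'}. \tag{5}$$

Fix an $\alpha/2$-balanced point $y$ and condition on $E_y$. The $V_i$ remain independent. The region where $i$ is cheap lies in $v+[-2r,2r]^d$, has volume $\Omega(K_2w)$, and satisfies the condition imposed by $E_y$. So each item is cheap with probability $\Omega(K_2w)$. Except with probability $2e^{-\Omega(K_2nw)}$, there are $\Omega(K_2nw)$ pairs.

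Condition also on the set of cheap items. Their vectors $V_i$ are independent, with densities within a factor $\varphi^{d+1}$ of uniform on their regions. So $\pi(U_i(y))-v$ has density $\Omega(1)$ on the ball of radius $3r_0$ of $\lambda^\perp$. The same holds for the difference of two such variables, which is the vector of a pair before rounding. Consequently, the vector of each pair:

- is within $r_0/4$ of a given point of the net with probability $\Omega(1)$;
- equals a given point of $B-B$ with probability at least $4\chi_0/|B|$, for a constant $\chi_0>0$ independent of $K_2$ and $K_3$.

Consider a step of the scan, and let $\mu=\min\{|W|,|B\setminus W|\}$. The number of points of $(W+g)\cap(B\setminus W)$ is at most $\mu$. Its expectation is at least $4\chi_0|W||B\setminus W|/|B|\ge2\chi_0\mu$. So the pair is accepted with probability at least $\chi_0$.

For large $K_3$ we have $\ell\le nw$, and also $4k\le nw$. For large $K_2$, Chernoff's bound then gives

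$$\Pr(y\text{ is not repairable}\mid E_y)\le O(1)\,e^{-\Omega(K_2nw)}.$$

Multiply by (5) and take $K_2$ large enough. □

We also require $K_2>3+LK_1$.

### 4.4 Efficient points are stable

Let $\Lambda_n$ be the set of points of $\Lambda$ whose coordinates are multiples of $n^{-2}$. We call $w\ge K_3(\log n)/n$ *good* if the following tests succeed for every $\lambda\in\Lambda_n$, where $C$ and $\hat x$ are the core and the centre for $(\lambda,w)$.

- **(T1)** $\max_i\|V_i\|\le K_1\sqrt{nw}$.
- **(T2)** $|C|\le K_1nw$.
- **(T3)** If $w\le n^{-1/4}$ and $\hat x$ is $\alpha/2$-balanced, then $\hat x$ is repairable.

These tests take polynomial time. We apply (H1) with $K_1\ge4\varphi$ to the first, Lemma 4 and Markov's inequality to the second, and Lemma 5 to the third. This gives:

$$\Pr(w\text{ is not good})\le n^{O(1)}e^{-4K_1nw}. \tag{6}$$

The next lemma is deterministic.

**Lemma 6** *Let $K_3$ be large enough, and let $w$ be good. Let $x$ be efficient, $\alpha$-balanced, and $(\lambda,w)$-stable for some $\lambda\in\Lambda_n$. Then $x$ is $(\mu,w/2)$-stable for some $\mu\in\Lambda_n$.*

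**Proof:** Suppose not, and write $z_i=z_i(x)$. We construct $S\subseteq I$ such that

$$|S|\le2k,\qquad\sum_{i\in S}z_i\ge\frac{kw}8\mathbf 1. \tag{7}$$

Since $L(2k)^2/n=kw/16$, this contradicts efficiency.

*A fractional improvement.* For all $\mu\in\Lambda_n$ we have $\sum_i(\mu z_i-w/2)^+>kw/4$. By (T1), $\|z_i\|=O(\sqrt{nw})$, so rounding a point $\mu\in\Lambda$ to $\Lambda_n$ changes $\mu z_i$ by at most $w/4$. Hence:

$$\min_{\mu\in\Lambda}\ \max_{u\in[0,1]^n}\ \sum_iu_i(\mu z_i-w/4)\ge kw/4 .$$

By the minimax theorem, some $u\in[0,1]^n$ satisfies $\sum_iu_iz_i\ge\frac w4(k+\sum_iu_i)\mathbf 1$. Multiplying $u$ by $k/(k+\sum_iu_i)$ shows that the polytope

$$\Big\{u\in[0,1]^n\ \Big|\ \sum_iu_i\le k,\ \sum_iu_iz_i\ge\frac{kw}4\mathbf 1\Big\}$$

is non-empty. Take a vertex $u$, which has at most $d+1$ fractional coordinates. Round up those with $\lambda z_i>0$, and round down the others. We obtain a set $S_0$ with $|S_0|\le k+d+1$. The error $e=\sum_iu_iz_i-\sum_{i\in S_0}z_i$ satisfies $\lambda e\le0$ and $\|e\|=O(\sqrt{nw})$. Thus $e\le\pi(e)$, and

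$$\sum_{i\in S_0}z_i+\pi(e)\ge\frac{kw}4\mathbf 1. \tag{8}$$

If $w>n^{-1/4}$, then $\sqrt{nw}=o(kw)$, and $S_0$ satisfies (7).

*The repair.* Let $w\le n^{-1/4}$. By Lemma 3 and (T2), $|x-\hat x|=o(n)$. So $\hat x$ is $\alpha/2$-balanced, and it is repairable by (T3). Cheap items and pairs now refer to $\hat x$. Since $K_2>3+LK_1$, cheap items lie outside $C$, and $\|U_i(x)-U_i(\hat x)\|\le K_2w$ for all $i$.

For $y\in\{0,1\}^n$ let

$$Z(y)=\sum_i(y_i-x_i)U_i(x)=\sum_{i:\,y_i\ne x_i}z_i .$$

Let $y^0$ be $x$ with $S_0$ flipped. Let $y^1$ be $y^0$ with the items of the accepted pairs reset to their values in $\hat x$. A cheap item has $|\lambda U_i(x)|\le3K_2w$ and $\|U_i(x)\|=O(1)$. So there is a lattice point $g$ such that:

$$Z(y^1)+g=Z(y^0)+\pi(e)+O(K_2w\log n),\qquad|g|_2=O(N),\qquad N=\sqrt{nw}+\log n .$$

Note that $N/k=O((nw)^{-1/2}+1/K_3)$ can be made as small as we wish.

Flipping a pair on which the current point agrees with $\hat x$ adds the vector of this pair to $Z$, up to an error $O(K_2w)$. Start from $y^1$. While $|g|_2>r_0$, flip such a pair, not an accepted one, whose vector is within $r_0/2$ of $r_0g/|g|_2$, and subtract this vector from $g$. Each step decreases $|g|_2$ by at least $r_0/2$, so there are $O(N)$ steps.

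A suitable pair always exists. Indeed, repairability provides at least $4k$ candidates. At most $k+|S_0|+\ell+O(N)<4k$ of them contain a disagreement between $x$ and $\hat x$, meet $S_0$, are accepted, or have been used.

At the end $g\in B$, and we flip accepted pairs whose vectors sum to $g$. The final point $y$ satisfies

$$|y-x|\le k+O(N),\qquad Z(y)=Z(y^0)+\pi(e)+O(K_2wN).$$

By (8), the set $S=\{i\mid y_i\ne x_i\}$ satisfies (7) when $K_3$ is large. □

## 5 A solution algorithm

### 5.1 Listing the efficient points

Let $w_0=K_3(\log n)/n$. The *scales* are $w_0,2w_0,4w_0,\dots$, up to the first one which is at least $n^2$.

> **Listing algorithm for a regular map $\theta$**
>
> **Step 1:** Test every scale. If the largest is not good, output $\{0,1\}^n$ and STOP.
>
> **Step 2:** Let $w$ be the smallest scale such that $w$ and all larger scales are good. Perform Steps 3 and 4 for each $\lambda\in\Lambda_n$.
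>
> **Step 3:** Let $C_t$ be the core for $(\lambda,2^tw)$, and let $\hat x$ be the centre for $(\lambda,w)$. Set $t_i=\min\{t\ge0\mid i\in C_t\}$.
>
> **Step 4:** Output every $x\in\{0,1\}^n$ such that $\sum_{i\notin C_0:\ x_i\ne\hat x_i}2^{t_i}\le nw$.

**Proposition 1** *Assume (H1) and (H2), and let $\eta$ be given by (4). The output always contains every $\alpha$-balanced efficient point. The expected running time is $n^{O(1)}$.*

**Proof:** Suppose that the algorithm passes Step 1. By (T1), all the norms $\|U_i(x)\|$ are below the largest scale. At this scale every point is stable and the core is $I$. In particular, the $t_i$ are well defined.

Let $x$ be $\alpha$-balanced and efficient. By repeated use of Lemma 6, $x$ is $(\lambda,w)$-stable for some $\lambda\in\Lambda_n$. It is then $(\lambda,2^tw)$-stable for all $t\ge0$. Let $i\notin C_0$ with $x_i\ne\hat x_i$. Lemma 3 at scale $w$ gives $\lambda z_i(x)>0$. At scale $2^{t_i-1}w$ it gives $|\lambda z_i(x)|>2^{t_i}w$. So $i$ contributes at least $2^{t_i-1}w$ to the stability sum at scale $w$. Summing over these indices, $\sum2^{t_i}\le2k\le nw$, and $x$ is output.

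By (T2), at most $2^tK_1nw$ items have $t_i=t$. The number of points output for one $\lambda$ is therefore at most

$$2^{|C_0|}e^{nw}\prod_{i\notin C_0}\big(1+e^{-2^{t_i}}\big)\le\exp\Big(nw+K_1nw\Big(\log2+\sum_{t\ge1}2^te^{-2^t}\Big)\Big)\le e^{2K_1nw}.$$

Backtracking lists them in polynomial time per point.

If $w=w_0$, this bound is polynomial. A scale $w>w_0$ is selected only if $w/2$ is not good. By (6), this has probability at most $n^{O(1)}e^{-2K_1nw}$. So each of the $O(\log n)$ scales contributes $n^{O(1)}$ to the expected time. The algorithm stops in Step 1 with probability at most $n^{O(1)}e^{-n^3}$, so this case is negligible. □

### 5.2 Solving CCILP

We run the listing algorithm for each map of Lemma 1 or Lemma 2, test the listed points for feasibility, and return the best feasible one. The matrices of Lemma 2 are viewed as constant maps, with $R=0$. It remains to deal with optimal solutions that are not balanced.

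**Proof of Theorem 1 and of Theorem 2(i):** Under (Dep), take $r,L$ from Lemma 1. Under (Ind), take $r=1$.

There is a constant $M$ such that every optimal solution has $x_i=1$ when $V_i\ge M\mathbf 1$, and $x_i=0$ when $V_i\le-M\mathbf 1$. Under (Dep), $M=r+L$ works, by efficiency applied to $S=\{i\}$. Under (Ind), $M=\psi$ works, since the flip would increase the profit without increasing any $A_jx$.

Under (G), each of these two conditions on $V_i$ has probability at least a constant $p_0>0$. Choose $\alpha\le p_0/2$ so small that at most $2e^{p_0n/8}$ points are not $\alpha$-balanced. If each condition holds for at least $p_0n/2$ items, every optimal solution is $\alpha$-balanced. Otherwise we add all unbalanced points to the list. This happens with probability at most $2e^{-p_0n/8}$, so its expected cost is polynomial.

Under (Ind), now take $L$ from Lemma 2. In both cases, choose $\varphi$, and then $\eta$ by (4). Lemma 1 or Lemma 2 provides $n^{O(1)}$ $(r,L,\eta)$-regular maps, and every $\alpha$-balanced optimal solution is efficient for one of them. By Proposition 1, the list contains every optimal solution and is produced in expected polynomial time. If it contains no feasible point, $X$ is empty. □

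**Proof of Theorem 2(ii):** By Chebyshev's inequality, the $(1-\varepsilon)$-quantile of $\xi_jx$ is $O(\sqrt n)$ in absolute value, for every $x$. So any set of $\lfloor\beta n/(2\overline u)\rfloor$ items is feasible, and an optimal solution has at least $(\underline u/\overline u)\lfloor\beta n/(2\overline u)\rfloor$ items. Also, a feasible point omits a nominal weight of at least $\beta\underline un-O(\sqrt n)$ in each row.

Hence every optimal solution is $\alpha$-balanced, with $\alpha=\beta\underline u/(3\overline u)$. Choose $r$ small enough for (H2). The matrices of Lemma 2 have entries in $[-r,r]$ for large $n$, and Proposition 1 applies. □

### 5.3 Computation of probabilities

The list $\mathcal L$ built above does not depend on $b$. Under (Ind), it depends on $\xi$ only through the variances and $\psi$, so the exact distribution is needed only in the final feasibility tests.

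For separate constraints, a test compares each $b_j$ with a quantile. Suppose that, given the data, each $b_j$ has density at most 1. Then the probability that some listed point has a quantile within $s$ of the corresponding $b_j$ is at most $2ms\,\mathrm{Ex}|\mathcal L|$. In this case, quantiles computed to inverse polynomial precision identify the exact optimum with high probability.

## 6 On the role of the assumptions

### 6.1 The perturbation of the data

**Proposition 2** *Fix $\gamma>0$ and $\varepsilon<1/2$. With worst-case data, CCILP under (Dep) is strongly NP-hard, even for $m=1$ and $a_i=c_i=1$ for all $i$.*

**Proof:** We reduce from minimum bisection. Take a graph on $I$ with edge set $E$, where $n$ is even, and an integer $K<|E|$. Let $\xi=\pm(e_i-e_l)$, for a uniformly random edge $\{i,l\}$ and a uniformly random sign.

Let $t$ be the fraction of edges cut by $x$, and let $G(s)=\Phi(s/(\gamma n))$. The distribution function of $\xi x-\gamma n\zeta$ is

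$$G(s)+\tfrac t2\big(G(s+1)+G(s-1)-2G(s)\big).$$

Its $(1-\varepsilon)$-quantile $f(t)$ lies within 1 of $\gamma n\Phi^{-1}(1-\varepsilon)$. Near this point $G'=\Theta(1/n)$ and $-G''=\Theta(1/n^2)$. So $f$ is increasing, with $f'=\Theta(1/n)$.

The constraint reads $\sum_ix_i+f(t)\le b$. Take $b=n/2+f((K+\frac12)/|E|)$, to precision $n^{-4}$. The optimal value is at least $n/2$ if and only if some bisection cuts at most $K$ edges. □

Theorem 1 therefore does not follow from the link between smoothed and pseudo-polynomial complexity [3, 23].

### 6.2 The uncertainty of the capacities

**Proof of Theorem 3:** We reduce from the independent set problem, through a hemisphere problem in the spirit of [15]. We may assume $\varrho\le1/2$. Take a graph with vertices $1,\dots,N$ and edge set $E$, where $N$ is large, and a target $1\le K\le N$.

*The scenarios.* Let $e_0,\dots,e_N$ be the unit vectors of $\mathbb R^{N+1}$. Give weight $N+1$ to $e_u+e_v$ for each edge $\{u,v\}$, and weight 1 to $-e_u$ for each vertex $u$. Let $W$ be the total weight, and let $W^*=(N+1)|E|+K$.

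Suppose that $D\in\mathbb R^{N+1}$ has a negative inner product with vectors of total weight at least $W^*$. These vectors must include all the edge vectors. So $\{u\ge1\mid D_u>0\}$ is an independent set of size at least $K$. Conversely, given such a set, let $D^*$ equal $1$ on it and $-2$ elsewhere. Then $D^*$ has inner product at most $-1$ with $e_0$, and with vectors of total weight at least $W^*$.

Let $p=\min\{\varepsilon,1-\varepsilon\}/W$. Define a random vector $g$ which equals each weighted vector with probability $p$ times its weight, equals $e_0$ with probability $1-\varepsilon-p(W^*-\frac12)$, and equals $0$ otherwise.

Split $n=2(N+1)N^q$ items into equal blocks $I_u^+,I_u^-$, for $0\le u\le N$. Define $\xi$ by

$$\xi x=g\cdot D(x),\qquad D_u(x)=\sum_{i\in I_u^+}x_i-\sum_{i\in I_u^-}x_i .$$

Let $h=n/N^6$ and $\Delta=n^{1-\varrho/2}$. We choose the constant integer $q$ so large that $\Delta=o(h)$. We also have $\mathbb P(|\gamma_nn\zeta|>\Delta)\le p/4$. Let $x^0_i=1$ if $c_i>a_i$, and $x_i^0=0$ otherwise. Let $b$ be $\mathrm{Ex}[ax^0]=-n/(2\sqrt\pi)$, rounded to an integer.

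*A feasible point with $ax>b+\Delta$ yields an independent set.* For such a point, $\mathbb P(\xi x<0)\ge1-\varepsilon-p/4$. The weighted vectors with a negative inner product with $D(x)$ then have total weight at least $W^*-3/4$, hence at least $W^*$.

*If the independent set exists, optimal solutions have $ax>b+\Delta$ with high probability.* Let $P=(c-a)x^0=\max_x(c-a)x$. Every $x$ with $ax\le b+\Delta$ has $cx\le P+b+\Delta$. We construct a better feasible point.

Among the items with $0\le a_i-c_i\le N^{-2}$, call *heavy* those with $a_i\in[1,1+N^{-2}]$, and *light* those with $a_i\in[0,N^{-2}]$. None of them is selected in $x^0$. Each block contains $\Theta(n/N^5)$ items of each kind in expectation. By Chebyshev's inequality, with probability $1-o(1)$ each block contains at least $3h$ items of each kind, and moreover $|ax^0-b|\le\Delta$ and $\|D(x^0)\|\le\Delta$.

Add $h/2$ heavy items to $x^0$. Then, for each $u$, add at most $3h$ light items from $I_u^+$ or $I_u^-$, so that the resulting point $y$ has $D(y)=hD^*$. We get

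$$ay=b+h/2+o(h),\qquad cy=P+b+h/2+o(h).$$

With probability at least $1-\varepsilon+p/4$, we have both $\xi y\le-h$ and $|\gamma_nn\zeta|\le\Delta$. So $y$ is feasible, and $cy>P+b+\Delta$.

Drawing the data and running the assumed algorithm thus finds an independent set of size $K$ with probability at least $1/2-o(1)$, whenever one exists. The answer can be checked, so NP = RP. □

## 7 Conclusion

With a fixed number of rows and randomly perturbed data, chance-constrained 0-1 programs can be solved to optimality in expected polynomial time under (Dep) or (Ind). Neither a deterministic equivalent nor a gaussian approximation of the constraint is used. A single basic scenario is replaced by a polynomial family of slowly varying scenarios, and the tests of Section 4.4 certify that no optimal solution is lost. For arbitrarily dependent coefficients, a capacity uncertainty of order $n$ suffices, while one of order $n^{1-\varrho}$ does not unless NP = RP.

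The degree of our polynomial depends on the fixed parameters and is very large, so we make no claim of practical efficiency. The results do not cover a growing number of rows, as in facility location, or discrete coefficients with certain capacities.
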